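# The limits of Fourier-based and leverage-based Nyström sketches

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the worst-case bounds of Gittens and Mahoney for Fourier-based and leverage-based sketches of symmetric positive semi-definite (SPSD) matrices can be improved. A Gaussian sketch with $\ell\ge 2k$ columns has spectral error $O(\lambda_{k+1}+T/\ell)$ with constant probability, where $T=\sum_{i>k}\lambda_i$. Gittens and Mahoney expected nearly as much of the other two sketches.

For Fourier sketches we prove the Gaussian bound, with no logarithmic loss in the error, once $\ell$ exceeds a constant multiple of $k\ln(2k)$. We also find the exact limit. If $k\to\infty$ and $\ell\sim\alpha k\ln k$ with $\alpha>1$, then the infimum of the $c$ for which the bound $O(\lambda_{k+1})+cT/\ell$ holds for every matrix, with probability tending to one, is $1/\theta$, where $\theta\in(0,1)$ solves $1-\theta+\theta\ln\theta=1/\alpha$. An example shows that the usual structural inequality, applied to the whole sample, loses a factor of order $\ln k/(\ln\ln k)^2$ in this regime. Our proof instead discards part of the sample.

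For leverage sampling the expectation fails. Every column sampling rule that depends only on the best rank-$k$ approximation has worst-case additional spectral error $\Omega(kT/\ell)$. With $q$ steps of the power method, exact leverage sampling loses a factor of order $k^{1/(2q-1)-1/p}$ in each Schatten $p$-norm with $p>2q-1$.

## 1. Introduction

We study the worst-case accuracy of randomized low-rank approximations to an SPSD matrix $A$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. Given an $n\times\ell$ sketching matrix $S$, the approximation is $CW^\dagger C^*$, where $C=AS$ and $W=S^*AS$. Gittens and Mahoney [12] analyzed random sampling and random projection together in this model. Their spectral norm guarantees have the form

$$\|A-CW^\dagger C^*\|\le B\,\lambda_{k+1}+c\,\frac{T}{\ell},\qquad T=\sum_{i>k}\lambda_i. \tag{1}$$

The coefficient $c$ is $O(1)$ for Gaussian sketches, $O(\ln n)$ for Fourier sketches, and $O(k\ln k)$ for sampling by leverage scores. It matters most when the spectrum decays slowly, as it does for many of their test matrices.

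Of these three bounds, only the Gaussian one came close to their measurements. They attributed the gap to the probabilistic part of the analysis, and predicted that sharpening it would bring the other two bounds near the Gaussian one [12, Section 2.5]. Our goal is to settle this prediction, read as a statement about worst-case bounds. We make four contributions.

- First, we show that Fourier sketches satisfy (1) with absolute constants $B$ and $c$, in every dimension, once $\ell$ exceeds a constant multiple of $k\ln(2k)$ (Theorem 4). The best earlier coefficient that we know of is $c=O(\ln k)$.

- Second, we determine the optimal coefficient. As $k\to\infty$ with $\ell\sim\alpha k\ln k$, it is an explicit function of $\alpha$. This function is infinite for $\alpha\le1$ and decreases to $1$ as $\alpha\to\infty$ (Theorem 5).

- Third, we show that these results cannot be reached in the way that was predicted. The quantity $\|\Sigma_2^{1/2}\Omega_2\Omega_1^\dagger\|^2$ in the structural bound of [12] can exceed the true error by a factor of order $\ln k/(\ln\ln k)^2$ (Theorem 6). Our main tool is a pruning theorem for random samples that avoids this loss (Theorem 3).

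- Fourth, we show that $c=\Omega(k)$ for exact leverage sampling, and for every column sampling rule that sees only the best rank-$k$ approximation, however large $B$ is (Theorem 7). In the worst case, leverage sampling is therefore $k$ times worse than Fourier sketching. We also find the order of this loss for the power method and for other Schatten norms.

Section 2 gives notation and reviews prior work. Section 3 contains the deterministic bounds and Section 4 the stochastic ones. Section 5 discusses what remains open.

## 2. Notation, Preliminaries, and Related Prior Work

### 2.1. Notation

Fix $1\le k<n$ and $\ell\le n$. Write
$$A=U_1\Sigma_1U_1^*+U_2\Sigma_2U_2^*,$$
where $A_k=U_1\Sigma_1U_1^*$ is a best rank-$k$ approximation. Thus $T=\operatorname{Tr}\Sigma_2$. The leverage scores are the numbers $\|U_1^*e_j\|^2$, which sum to $k$.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_p$ for the Schatten $p$-norm. The orthogonal projector onto the range of $M$ is $P_M$.

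The function $h(\theta)=1-\theta+\theta\ln\theta$ decreases from $1$ to $0$ on $[0,1]$. For $\alpha>1$, define $\theta(\alpha)\in(0,1)$ by

$$h(\theta(\alpha))=1/\alpha, \tag{2}$$

and put $\theta(\alpha)=0$ for $\alpha\le1$. Since $h(\theta)\ge(1-\theta)^2/2$, we have $\theta(\alpha)\ge1-\sqrt{2/\alpha}$.

### 2.2. Preliminaries

The sketch with $q\ge1$ steps of the power method uses $C=A^qS$ and $W=S^*A^{2q-1}S$. Throughout, we set
$$s=2q-1,\qquad E_q=A-CW^\dagger C^*.$$
By [12, Lemma 1],
$$E_q=A^{1/2}(I-P_{A^{s/2}S})A^{1/2}.$$
Hence $0\preceq E_q\preceq A$. The residual depends only on the range of $S$, and it decreases when columns are added. Its nonzero eigenvalues are those of the compression of $A$ to
$$\mathcal N=\operatorname{range}(A^{s/2}S)^\perp .$$

A *Fourier sketch* has columns $\xi_x=\sqrt n\,DFe_x$ for $\ell$ uniformly random indices $x$, drawn with or without replacement. Here $D$ is a diagonal matrix of independent random signs, and $F$ is a unitary matrix whose entries have modulus $n^{-1/2}$. Our upper bounds hold for every such $F$, including Hadamard matrices. Our examples use the discrete Fourier transform (DFT), $F_{jx}=n^{-1/2}e^{2\pi i jx/n}$ for $0\le j,x<n$.

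A *leverage sketch* has independent columns, each equal to $e_j/\sqrt{p_j}$ with probability $p_j=\|U_1^*e_j\|^2/k$.

We use two known concentration results. The first is the matrix Chernoff inequality for adapted sequences, in the form given by Tropp's supermartingale method [18, 19]. We write $\mathbb E_{t-1}$ for expectation conditional on the past.

**Lemma 1.** *Let $Y_1,\dots,Y_\ell$ be an adapted sequence of $k\times k$ matrices with $0\preceq Y_t\preceq bI$. For each real $\tau$, with probability at least $1-\delta$,*
$$\tau\sum_tY_t\preceq(e^\tau-1)\sum_t\mathbb E_{t-1}Y_t+b\ln(k/\delta)\,I .$$

*Proof.* Convexity gives $\ln\mathbb E_{t-1}e^{\tau Y_t/b}\preceq(e^\tau-1)\mathbb E_{t-1}Y_t/b$. Lieb's theorem gives
$$\mathbb E\operatorname{Tr}\exp(M+Y)\le\operatorname{Tr}\exp(M+\ln\mathbb Ee^Y)$$
for fixed Hermitian $M$ and random Hermitian $Y$ [19, Corollary 3.3]. Therefore
$$\operatorname{Tr}\exp\Big(b^{-1}\sum_{i\le t}\big[\tau Y_i-(e^\tau-1)\mathbb E_{i-1}Y_i\big]\Big)$$
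is a supermartingale with initial value $k$. Apply Markov's inequality at $t=\ell$. ∎

The second is a special case of Ledoux's bound for convex Lipschitz functions of random signs; see [17, Proposition 2.1].

**Lemma 2.** *If $d$ is a vector of independent random signs and $\|M\|\le1$, then $\mathbb P\{\|Md\|>\|M\|_F+r\}\le e^{-r^2/8}$ for all $r\ge0$.*

We also need one fact about balls thrown independently and uniformly into bins. The loads are negatively associated [9]. In particular, the probability that all loads lie above a given level is at most the product of the individual probabilities, and the same holds for lying below it.

### 2.3. Related Prior Work

Gaussian sketches are well understood. Halko, Martinsson, and Tropp [13] proved bounds of the form (1), and Witten and Candès [21] gave a sharp worst-case analysis in the spectral norm. Epperly and Webber [10] recently showed that Gaussian sketches are minimax optimal for the Nyström trace error. They also report that many structured sketches behave like Gaussian ones in experiments.

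For Fourier and Hadamard sketches, Tropp [17] showed that about $k\ln k$ columns keep $U_1^*S$ well conditioned when $k\gg\ln n$. A coupon collector example shows that this many can be necessary [13, 17], and our Fourier examples refine it. The coefficient $O(\ln n)$ in [12] comes from Boutsidis and Gittens [2]. The matrix multiplication theorem of Cohen, Nelson, and Woodruff [6] improves it to $O(\ln k)$ when $\ell$ is a multiple of $k\ln k$. Other fast sketches work with $O(k)$ columns [3, 4], but those results concern different distributions.

The same logarithm occurs in the standard bounds for independent sampling. Ridge leverage sampling [15] guarantees error $T/k$ from $O(k\ln k)$ columns, and there is an analogous bound for recovering functions from random points [14]. Dolbeault, Krieg, and Ullrich [7] remove the logarithm by selecting a small subset of a larger sample. Here we need a bound in terms of the size of the original sample.

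Our pruning argument borrows the moving barrier of Batson, Spielman, and Srivastava [1], which Srivastava and Vershynin [16] adapted to random vectors. Removing a logarithm by deleting a few rows or columns is familiar from work on sparse random graphs [11]. The new step is to control the deleted samples simultaneously in every direction of a second space.

For column sampling, Wang and Zhang [20] obtained lower bounds from block diagonal matrices. In the notation of (1), their examples give $c=\Omega(1)$. We modify them by placing the whole residual spectrum in one block. The matching upper bound for leverage sampling follows from a standard second moment argument [8].

### 2.4. An overview of our bounds

Table 1 lists the order of $c$ in (1) when $\ell$ is a large constant multiple of $k\ln k$ and the success probability is constant. The Fourier entry from [12] also assumes $k\gtrsim\ln n$.

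| Sketch | Bound in [12] | Best earlier bound | Correct order |
|---|---|---|---|
| Gaussian | $1$ | $1$ | $1$ (known) |
| Fourier | $\ln n$ | $\ln k$ | $1$ (Theorems 4 and 5) |
| Leverage | $k\ln k$ | $k$ | $k$ (Theorem 7) |

*Table 1. The coefficient of $T/\ell$ in the spectral error.*

More generally, for $s<p\le\infty$ the worst-case additional error in the Schatten $p$-norm has order
$$k^{1/p}\ell^{-1/s}\|A-A_k\|_s\quad\text{(Fourier)},\qquad k^{1/s}\ell^{-1/s}\|A-A_k\|_s\quad\text{(leverage)}.$$
For $q=1$, the ratio is $k$ in the spectral norm and $\sqrt k$ in the Frobenius norm.

## 3. Deterministic Error Bounds

### 3.1. Upper Bounds

The first result is a variant of the structural bounds of [12, 13]. Its useful feature is that it applies to any subset of the columns of $S$. Define
$$H=U_1U_1^*+U_2(\Sigma_2/\lambda_{k+1})U_2^*,\qquad m=\operatorname{Tr}H-k,$$
where $\Sigma_2/\lambda_{k+1}$ is read as zero if $\lambda_{k+1}=0$. Then $0\preceq H\preceq I$ and $\lambda_{k+1}m=T$.

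**Theorem 1.** *Let $S_J$ be a column submatrix of $S$, and put $\Omega_i=U_i^*S_J$. Assume that $\Omega_1$ has full row rank, and let $X=\Sigma_2^{s/2}\Omega_2\Omega_1^\dagger$. Then, for every $i$,*

$$\lambda_i(E_q)^s\le\lambda_i\big(U_2(\Sigma_2^s+XX^*)U_2^*\big). \tag{3}$$

*Moreover,*

$$\|E_1\|\le\lambda_{k+1}\,\frac{\|S_J^*HS_J\|}{\lambda_{\min}(\Omega_1\Omega_1^*)}. \tag{4}$$

*Proof.* Let $y\in\mathcal N$ be a unit vector, and put $y_i=U_i^*y$. Then
$$0=S_J^*A^{s/2}y=\Omega_1^*\Sigma_1^{s/2}y_1+\Omega_2^*\Sigma_2^{s/2}y_2 .$$
Multiplying by $(\Omega_1^\dagger)^*$ gives $\Sigma_1^{s/2}y_1=-X^*y_2$. By Jensen's inequality,
$$(y^*Ay)^s\le y^*A^sy=y_2^*(\Sigma_2^s+XX^*)y_2 .$$
The Courant–Fischer theorem now gives (3).

For $q=1$, let $Y=S_J\Omega_1^\dagger$. Since $U_1^*Y=I$, we have $\lambda_{k+1}Y^*HY=\lambda_{k+1}I+X^*X$. Hence
$$\|E_1\|\le\lambda_{k+1}+\|X\|^2=\lambda_{k+1}\|Y^*HY\|\le\lambda_{k+1}\|S_J^*HS_J\|\,\|\Omega_1^\dagger\|^2,$$
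which is (4). ∎

### 3.2. Lower Bounds

Our error lower bounds reduce to matrices with two distinct eigenvalues, as in [10, 20, 21].

**Theorem 2.** *Let $A=\Lambda UU^*+(I-UU^*)$, where $U$ has orthonormal columns and $\Lambda>1$. If $U^*P_SU$ has $j$ eigenvalues that are at most $\gamma<1$, then*
$$\lambda_j(E_q)\ge\frac{\Lambda}{1+\Lambda^s\gamma/(1-\gamma)} .$$

*Proof.* Put $G=U^*P_SU$, and let $a$ range over the span of the $j$ corresponding eigenvectors. The vector $w=(I-P_S)Ua$ satisfies
$$\|w\|^2=a^*(I-G)a,\qquad\|U^*w\|^2=a^*(I-G)^2a\ge(1-\gamma)\|w\|^2 .$$
The vectors $y=A^{-s/2}w$ therefore form a $j$-dimensional subspace of $\mathcal N$. On this subspace,
$$y^*Ay\ge\Lambda^{1-s}\|U^*w\|^2,\qquad\|y\|^2\le\Big(\Lambda^{-s}+\frac\gamma{1-\gamma}\Big)\|U^*w\|^2 .$$
Divide, and apply the Courant–Fischer theorem. ∎

## 4. Stochastic Error Bounds

### 4.1. Pruning a Random Sample

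To use (4), we need one subset of the sample that makes the numerator small and keeps the denominator large. It is not enough to discard only a small fraction of the sample. A direction in the top eigenspace may be seen by only about $\ln k$ columns, and most of those must survive.

**Theorem 3.** *Let $(u_t,z_t)$, $1\le t\le\ell$, be independent copies of a random pair $(u,z)\in\mathbb C^k\times\mathbb C^n$. The vectors $u$ and $z$ may depend on each other arbitrarily. Assume that, for some $K,R>0$ and $\kappa\ge0$,*
$$\|u\|^2\le K,\qquad\|z\|^2\le R,\qquad(1-\kappa)I\preceq\mathbb Euu^*\preceq I,\qquad\mathbb Ezz^*\preceq I .$$
*Fix $0<\rho<\eta<1$, $w>0$, and $\delta\in(0,1)$. Suppose that $a=\ell/(K\ln(k/\delta))>1$, and put*
$$\zeta=\frac{\rho+1/a}{w(\eta-\rho)} .$$
*With probability at least $1-2\delta$, there is a set $J\subseteq\{1,\dots,\ell\}$ such that*

$$\sum_{t\in J}z_tz_t^*\preceq\Big(\frac R\rho+(1+w)\frac{1+\eta}{1-\eta}\,\ell\Big)I \tag{5}$$

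*and*

$$\sum_{t\in J}u_tu_t^*\succeq\big(\theta(a)-\kappa-\zeta\big)\,\ell\,I. \tag{6}$$

*Proof.* We divide the argument into four steps.

*Step 1: the selection rule.* Set
$$v_0=\frac{1+\eta}{1-\eta},\qquad v=(1+w)v_0,\qquad\beta_t=\frac R\rho+vt .$$
Starting from $M_0=0$, define
$$N_t=(\beta_tI-M_{t-1})^{-1},\qquad\omega_t=\mathbf 1\{z_t^*N_tz_t\le\eta\},\qquad M_t=M_{t-1}+\omega_tz_tz_t^* .$$
Since $\eta<1$, induction shows that $M_t\prec\beta_tI$ for every $t$. The process is therefore well defined, and $J=\{t:\omega_t=1\}$ always satisfies (5).

*Step 2: a matrix-valued potential.* For $0\preceq M\prec\beta I$, let $L(\beta,M)=-\ln(I-M/\beta)\succeq0$. Put
$$\Delta_t=N_t-\beta_t^{-1}I\succeq0,\qquad\Gamma_t=L(\beta_t,M_t)-L(\beta_t,M_{t-1}).$$
For $\mu\ge0$, the function $(\beta-\mu)^{-1}-\beta^{-1}$ is nonincreasing in $\beta>\mu$. Hence
$$L(\beta_{t-1},M_{t-1})-L(\beta_t,M_{t-1})=\int_{\beta_{t-1}}^{\beta_t}\big[(\beta I-M_{t-1})^{-1}-\beta^{-1}I\big]\,d\beta\succeq v\Delta_t .$$
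The potential starts at zero and ends positive semi-definite, so telescoping gives

$$v\sum_t\Delta_t\preceq\sum_t\Gamma_t. \tag{7}$$

Next, let $N_{t,y}=((\beta_t+y)I-M_{t-1})^{-1}$ for $y\ge0$. The integral representation of the logarithm and the Sherman–Morrison formula show that, when $\omega_t=1$,
$$\Gamma_t=\int_0^\infty\frac{N_{t,y}z_tz_t^*N_{t,y}}{1-z_t^*N_{t,y}z_t}\,dy .$$
The denominator is at least $1-\eta$, because $N_{t,y}\preceq N_t$. When $\omega_t=0$ we have $\Gamma_t=0$. Thus $\Gamma_t\succeq0$ in both cases. Since $\mathbb Ezz^*\preceq I$,

$$\mathbb E_{t-1}\Gamma_t\preceq\frac1{1-\eta}\int_0^\infty N_{t,y}^2\,dy=\frac{N_t}{1-\eta}. \tag{8}$$

The matrix determinant lemma also gives

$$\operatorname{Tr}\Gamma_t=-\ln(1-\omega_tz_t^*N_tz_t)\le\frac\eta{1-\eta}. \tag{9}$$

*Step 3: the rejected samples.* Define a linear map from $n\times n$ to $k\times k$ matrices by
$$\Psi(Y)=\mathbb E\big[(z^*Yz)\,uu^*\big],$$
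where the expectation is over a fresh copy of $(u,z)$. This map preserves the semi-definite order. The hypotheses imply
$$\Psi(I)\preceq RI,\qquad\|\Psi(Y)\|\le K\operatorname{Tr}Y\quad\text{for }Y\succeq0 .$$

By (9), Lemma 1 applies to $\Psi(\Gamma_t)$ with $b=K\eta/(1-\eta)$. Take $\tau=\eta$, and use (8) together with $e^\eta-1\le\eta(1+\eta)$. With probability at least $1-\delta$,
$$\sum_t\Psi(\Gamma_t)\preceq v_0\sum_t\Psi(N_t)+\frac{\ell}{a(1-\eta)}I .$$

Let $Q=\sum_t\Psi(\Delta_t)$. Since $R/\beta_t\le\rho$, we have $\Psi(N_t)\preceq\Psi(\Delta_t)+\rho I$. Applying $\Psi$ to (7) now gives
$$vQ\preceq v_0Q+v_0(\rho+1/a)\,\ell I .$$
As $v-v_0=wv_0$, this says that $Q\preceq w^{-1}(\rho+1/a)\,\ell I$.

A rejected sample satisfies $z_t^*\Delta_tz_t>\eta-\rho$, and $\Delta_t$ is determined by the past. On the event above, it follows that

$$\sum_t\mathbb E_{t-1}\big[(1-\omega_t)u_tu_t^*\big]\preceq\frac Q{\eta-\rho}\preceq\zeta\ell I. \tag{10}$$

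*Step 4: the accepted samples.* Write $\theta=\theta(a)$. Apply Lemma 1 to $\omega_tu_tu_t^*$ with $b=K$ and $\tau=\ln\theta<0$, and combine the result with (10). With probability at least $1-2\delta$,
$$\sum_{t\in J}u_tu_t^*\succeq\frac{(1-\theta)(1-\kappa-\zeta)-1/a}{\ln(1/\theta)}\,\ell I .$$
By (2), $1-\theta-1/a=\theta\ln(1/\theta)$. Since also $1-\theta\le\ln(1/\theta)$, we obtain (6). ∎

**Remark.** The pruning takes place only in the analysis. The approximation $CW^\dagger C^*$ is formed from all $\ell$ columns, as usual.

### 4.2. Upper Bounds for Fourier Sketches

We now apply Theorem 3 to the columns of a Fourier sketch. One choice of parameters optimizes the coefficient of $T/\ell$, and another optimizes the coefficient of $\lambda_{k+1}$.

**Theorem 4.** *Let $A$ be an SPSD matrix and $S$ a Fourier sketch with $\ell$ columns. Fix $\epsilon\in(0,1/10]$ and $\delta\in(0,1/3)$, and put*
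$$K=\Big(\sqrt k+4\sqrt{\ln\tfrac{3k}{\epsilon\delta}}\Big)^2,\qquad a=\frac\ell{K\ln(k/\delta)} .$$
*Each of the following bounds holds with probability at least $1-3\delta$.*

*(a) If $\theta(a)>2\epsilon$, then*
$$\|E_1\|\le\frac1{\theta(a)-2\epsilon}\Big(5\epsilon^{-3}\lambda_{k+1}+(1+4\epsilon)\frac T\ell\Big).$$

*(b) If $a\ge\epsilon^{-4}$, then*
$$\|E_1\|\le(1+11\epsilon)\lambda_{k+1}+3\epsilon^{-3}\frac T\ell .$$

*Proof.* A sample drawn with replacement can be completed to a uniform sample of $\ell$ distinct indices, and adding columns decreases the error. We may therefore assume that the indices are independent.

Put $r=\sqrt K-\sqrt k$ and $R=(\sqrt m+\sqrt K)^2$, so that $\sqrt R\ge\|H^{1/2}\|_F+r$. Call an index $x$ *good* if
$$\|U_1^*\xi_x\|^2\le K\quad\text{and}\quad\|H^{1/2}\xi_x\|^2\le R,$$
and *bad* otherwise.

For fixed $x$, the vector $\xi_x$ is a diagonal unitary matrix times a vector of random signs. By Lemma 2, $x$ is bad with probability at most $2e^{-r^2/8}$. Expanding the fourth moment gives $\mathbb E\|U_1^*\xi_x\|^4\le3k^2$. The Cauchy–Schwarz inequality then yields
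$$\mathbb E\big[\|U_1^*\xi_x\|^2\,\mathbf 1\{x\text{ bad}\}\big]\le\sqrt6\,k\,e^{-r^2/16}\le\epsilon\delta .$$
By Markov's inequality, with probability at least $1-\delta$ over $D$, the average of $\|U_1^*\xi_x\|^2\mathbf 1\{x\text{ bad}\}$ over $x$ is at most $\epsilon$. Fix such a $D$.

For a uniform index $x$, let $(u,z)=(U_1^*\xi_x,\,H^{1/2}\xi_x)$ if $x$ is good, and let $(u,z)=(0,0)$ otherwise. Since $\mathbb E_x\xi_x\xi_x^*=I$, the hypotheses of Theorem 3 hold with $\kappa=\epsilon$. Remove the bad indices from the resulting set $J$, which changes neither sum, and apply (4). If $\theta(a)>\epsilon+\zeta$, we obtain

$$\|E_1\|\le\frac{\lambda_{k+1}}{\theta(a)-\epsilon-\zeta}\Big(\frac R{\rho\ell}+(1+w)\frac{1+\eta}{1-\eta}\Big). \tag{11}$$

In both parts of the theorem $a>1$. Also $K\le\ell/a$, because $\ln(k/\delta)>1$.

For (a), take $\rho=1-2\epsilon$, $\eta=1-\epsilon$, and $w=2\epsilon^{-2}$. Then $\zeta\le\epsilon$ and $R\le(1+\epsilon)m+(1+1/\epsilon)\ell$. The parenthesis in (11) is at most
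$$\frac{1+\epsilon}{1-2\epsilon}\cdot\frac m\ell+\frac{1+1/\epsilon}{1-2\epsilon}+\frac2\epsilon+\frac4{\epsilon^3}\le(1+4\epsilon)\frac m\ell+\frac5{\epsilon^3}.$$
Since $\lambda_{k+1}m=T$, this proves (a).

For (b), take $\rho=\epsilon^3$ and $\eta=w=\epsilon$. Then $\zeta\le1.2\epsilon$ and $\theta(a)\ge1-\sqrt2\,\epsilon^2$, so the denominator in (11) is at least $1-2.4\epsilon$. Since $R\le2m+2\epsilon^4\ell$, the parenthesis is at most $2\epsilon^{-3}m/\ell+1+5.5\epsilon$. Dividing proves (b). ∎

**Remark.** Suppose only that the entries of the unitary matrix $F$ satisfy $|F_{jx}|^2\le2/n$, as for the real cosine and Hartley transforms. The same proof then gives (1) with absolute constants when $\ell\gtrsim k\ln(2k)$, since $K$ and $R$ change only by constant factors.

**Remark.** For a general matrix $M$, taking $A=M^*M$ gives $\|E_1\|=\|(I-P_{MS})M\|^2$. Theorem 4 thus bounds the squared spectral error of the randomized SVD with a Fourier or Hadamard sketch by $O(\sigma_{k+1}^2+\ell^{-1}\sum_{i>k}\sigma_i^2)$.

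The spectral bound extends to the power method and to all Schatten norms.

**Corollary 1.** *There is an absolute constant $c_0$ with the following property. For every SPSD matrix $A$ and every $q\ge1$, a Fourier sketch with $\ell\ge c_0k\ln(2k)$ columns satisfies, with probability at least $0.9$,*
$$\|E_q\|_p\le c_0\big(\|A-A_k\|_p+k^{1/p}\ell^{-1/s}\|A-A_k\|_s\big)\qquad\text{for all }p\in[1,\infty].$$

*Proof.* By Jensen's inequality on $\mathcal N$, the number $\|E_q\|^s$ is at most the spectral error of the one-step sketch of $A^s$. Apply Theorem 4(b) to $A^s$ with target rank $2k$, $\epsilon=1/10$, and $\delta=1/30$. Taking $s$th roots gives
$$\|E_q\|=O\big(\lambda_{2k+1}+\ell^{-1/s}\|A-A_k\|_s\big).$$
Since $E_q\preceq A$, we have $\|E_q\|_p\le k^{1/p}\|E_q\|+\|A-A_k\|_p$. Finally, $k^{1/p}\lambda_{2k+1}\le\|A-A_k\|_p$. ∎

The usual two-eigenvalue example shows that no data-independent sketch does better when $p>s$.

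**Lemma 3.** *Fix $k\le\ell$, $q\ge1$, $p\in(s,\infty]$, and $B>0$. For every sufficiently large $n$ and every distribution on $n\times\ell$ sketching matrices, there is an SPSD matrix $A$ such that, with probability at least $1/2$,*
$$\|E_q\|_p\ge B\|A-A_k\|_p+\tfrac1{25}\,k^{1/p}\ell^{-1/s}\|A-A_k\|_s .$$

*Proof.* By averaging, some matrix $U$ of $k$ coordinate vectors has $\mathbb E\operatorname{Tr}(U^*P_SU)\le k\ell/n$. With probability at least $1/2$, this trace is at most $2k\ell/n$. In that case at least $k/2$ eigenvalues of $U^*P_SU$ are at most $\gamma=4\ell/n$.

Take $n\ge16\ell$, and apply Theorem 2 with $\Lambda^s=(1-\gamma)/\gamma\ge3n/(16\ell)$. It gives
$$\|E_q\|_p\ge(k/2)^{1/p}\,\frac\Lambda2\ge\tfrac3{64}\,k^{1/p}\ell^{-1/s}\|A-A_k\|_s .$$
The claim follows because $\|A-A_k\|_p/\|A-A_k\|_s=(n-k)^{1/p-1/s}$ tends to zero as $n\to\infty$. ∎

### 4.3. Lower Bounds for Fourier Sketches

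The coefficient of $T/\ell$ in Theorem 4(a) is asymptotically exact.

**Theorem 5.** *Let $k\to\infty$ with $\ell/(k\ln k)\to\alpha\in(0,\infty)$, and fix $c>0$.*

*(a) If $c\,\theta(\alpha)>1$, there is a constant $B=B(\alpha,c)$ such that a Fourier sketch satisfies (1) with probability tending to one, uniformly in $n$ and $A$.*

*(b) If $c\,\theta(\alpha)<1$, there are diagonal SPSD matrices of order $n=k\ell^2$ for which, whatever the constant $B$, the DFT sketch violates (1) with probability tending to one.*

*Proof.* For (a), choose $\epsilon\le1/10$ so small that $1+4\epsilon<c(\theta(\alpha)-2\epsilon)$. For each fixed $\delta$, the parameter $a$ of Theorem 4 tends to $\alpha$. For large $k$, part (a) of that theorem therefore gives (1) with $B=5c\epsilon^{-3}$, with probability at least $1-3\delta$. The constant $B$ does not depend on $\delta$, which is arbitrary.

For (b), choose $\theta'\in(\theta(\alpha),1)$ with $c\theta'<1$. Then $\alpha h(\theta')<1$. Let $U$ consist of the coordinate vectors whose indices are multiples of $n/k$, and set
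$$A=n^2UU^*+(I-UU^*).$$
Since $\ell^2/n\to0$, sampling with and without replacement can be coupled to agree with probability tending to one. We may thus compute probabilities for independent indices and assume that the indices are distinct. In that case $P_S=SS^*/n$.

The vector $U^*\xi_x$ has squared norm $k$ and depends only on $x\bmod k$. Different residues give orthogonal vectors. If $n_j$ sampled indices have residue $j$, the eigenvalues of $U^*P_SU$ are therefore $kn_j/n$ for $0\le j<k$.

Each $n_j$ is binomial with parameters $\ell$ and $1/k$. Stirling's formula gives
$$\mathbb P\{n_j=\lfloor\theta'\ell/k\rfloor\}=k^{-\alpha h(\theta')+o(1)} .$$
By negative association,
$$\mathbb P\Big\{\min_jn_j>\theta'\ell/k\Big\}\le\exp\big(-k^{1-\alpha h(\theta')+o(1)}\big)\to0 .$$
With probability tending to one, Theorem 2 thus applies with $\gamma=\theta'\ell/n$ and $\Lambda=n^2$. It gives
$$\|E_1\|\ge(1-o(1))\,\frac n{\theta'\ell}.$$
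Here $T=n-k$ and $\lambda_{k+1}=1=o(n/\ell)$. Since $c<1/\theta'$, inequality (1) fails. ∎

**Remark.** The optimal coefficient $1/\theta(\alpha)$ is about $5.36$ at $\alpha=2$. It is about $2.08$ at $\alpha=6$, the oversampling used in [12, Table 3], and it tends to $1$ as $\alpha\to\infty$.

We next show why part of the sample has to be discarded. For $q=1$, the structural bound [12, Theorem 1] is
$$\|E_1\|\le\lambda_{k+1}+\|\Sigma_2^{1/2}\Omega_2\Omega_1^\dagger\|^2,$$
with $\Omega_i=U_i^*S$ formed from all the columns. No estimate of its right-hand side can yield Theorem 4.

**Theorem 6.** *Let $k\to\infty$ with $\ell/(k\ln k)\to\alpha\in(1,\infty)$. There are diagonal SPSD matrices for which the DFT sketch has the following properties with probability tending to one. The matrix $\Omega_1=U_1^*S$ has full row rank, and*
$$\lambda_{k+1}+\frac T\ell\le2,\qquad\|E_1\|=O_\alpha(1),\qquad\|\Sigma_2^{1/2}\Omega_2\Omega_1^\dagger\|^2\ge\frac{\ln k}{220\,\alpha^2(\ln\ln k)^2}.$$

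*Proof.* Let $b=\lceil\ln k\rceil$ and $n=kb\ell^2$. Let $I_1\subset I_2$ be the sets of indices that are multiples of $n/k$ and of $n/(kb)$, respectively. Give $A$ the diagonal entry $2$ on $I_1$, the entry $1$ on $I_2\setminus I_1$, and $0$ elsewhere. Then $\lambda_{k+1}=1$ and $T/\ell\to1/\alpha$. This proves the first inequality, and Theorem 5(a) gives the second.

As before, we may treat the indices as independent. Let $n_j$ count the samples congruent to $j$ modulo $k$, and let $\nu_y$ count those congruent to $y$ modulo $kb$. With probability tending to one,
$$1\le n_j\le e^2\ell/k\quad\text{for all }j,\qquad\max_y\nu_y\ge\frac{\ln k}{2\ln\ln k}.$$
Indeed, by union and Chernoff bounds, the first assertion fails with probability at most $ke^{-\ell/k}+ke^{-e^2\ell/k}$. For the second, each $\nu_y$ equals $\lceil\ln k/(2\ln\ln k)\rceil$ with probability $k^{-1/2+o(1)}$, and negative association applies.

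Write $U_1^*\xi_x=\sqrt k\,g_{x\bmod k}$, where the vectors $g_j$ are orthonormal. Since every $n_j\ge1$, the matrix $\Omega_1$ has full row rank. The vector $\Omega_1^\dagger g_j$ equals $1/(\sqrt k\,n_j)$ on the samples of residue $j$, and it vanishes elsewhere.

The restriction of $\xi_x$ to $I_2$ has squared norm $kb$ and depends only on $x\bmod kb$. Different residues again give orthogonal vectors. The restriction of $S\Omega_1^\dagger g_j$ to $I_2$ therefore has squared norm $b\,n_j^{-2}\sum_{y\equiv j}\nu_y^2$, where the congruence is modulo $k$. Its restriction to $I_1$ is the unit vector $g_j$. Hence
$$\|\Sigma_2^{1/2}\Omega_2\Omega_1^\dagger g_j\|^2=\frac b{n_j^2}\sum_{y\equiv j}\nu_y^2-1 .$$
Choose the residue class $j$ that contains the largest $\nu_y$. The stated bound follows for large $k$, since $4e^4<220$. ∎

**Remark.** In this example several columns of $S$ coincide on the support of $A$. The pseudoinverse gives each copy full weight, whereas the approximation itself is unaffected by repeated columns. The barrier in Theorem 3 removes such repetitions, including approximate ones.

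### 4.4. Sampling with Leverage-based Probabilities

For leverage sampling, the gap to the Gaussian bound is a property of the method and cannot be removed by a better analysis.

**Theorem 7.** *Fix $k\le\ell$, $q\ge1$, $p\in(s,\infty]$, and $B>0$. Consider any rule that selects at most $\ell$ column indices, with a joint distribution that depends on $A$ only through $A_k$. There is an SPSD matrix $A$, of sufficiently large order, such that with probability at least $1/2$,*
$$\|E_q\|_p\ge B\|A-A_k\|_p+\frac16\Big(\frac k\ell\Big)^{1/s}\|A-A_k\|_s .$$

*Proof.* Split $n=kd$ coordinates into $k$ blocks of size $d\ge8\ell/k$. Let $v_j$ be the normalized indicator vector of block $j$, and let $\Pi_j$ be the coordinate projector onto that block. Put $\gamma=2\ell/(kd)\le1/4$ and $\Lambda^s=(1-\gamma)/\gamma$. For $1\le j\le k$, define
$$A^{(j)}=\Lambda\sum_{i=1}^kv_iv_i^*+(\Pi_j-v_jv_j^*).$$

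Since $\Lambda>1$, these matrices have the same best rank-$k$ approximation. The rule therefore has the same distribution on all of them. Some block $j$ receives at most $\ell/k$ columns in expectation, and we take $A=A^{(j)}$. With probability at least $1/2$, this block receives at most $2\ell/k$ columns, so that $v_j^*P_Sv_j\le\gamma$.

The residual is block diagonal. Its $j$th block is the residual of the $j$th block of $A$, sketched with the columns selected there. Theorem 2, applied to that block, gives
$$\|E_q\|_p\ge\|E_q\|\ge\frac\Lambda2\ge\frac12\Big(\frac{3kd}{8\ell}\Big)^{1/s}\ge\frac3{16}\Big(\frac k\ell\Big)^{1/s}\|A-A_k\|_s .$$
Finally, $\|A-A_k\|_p/\|A-A_k\|_s=(d-1)^{1/p-1/s}$ tends to zero as $d\to\infty$. ∎

Leverage sampling attains this rate. We include the standard argument [8] for completeness.

**Lemma 4.** *If $\ell\ge8k\ln(20k)$, then with probability at least $0.9$ a leverage sketch satisfies*
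$$\|E_q\|_p\le\|A-A_k\|_p+(80k/\ell)^{1/s}\|A-A_k\|_s\qquad\text{for all }p\in[s,\infty].$$

*Proof.* Use all the columns in Theorem 1. Each column of $\Omega_1$ has squared norm $k$ and second moment matrix $I$. Lemma 1 with $\tau=-1$ gives $\Omega_1\Omega_1^*\succeq(\ell/2)I$ with probability at least $0.95$.

The matrix $\Sigma_2^{s/2}\Omega_2\Omega_1^*$ is a sum of $\ell$ independent terms of mean zero. Its expected squared Frobenius norm is therefore at most $\ell k\operatorname{Tr}\Sigma_2^s$. By Markov's inequality and a union bound,
$$\|X\|_F^2\le(80k/\ell)\operatorname{Tr}\Sigma_2^s$$
with probability at least $0.9$. Now (3) gives
$$\|E_q\|_p^s\le\|\Sigma_2^s+XX^*\|_{p/s}\le\|\Sigma_2\|_p^s+\|X\|_F^2 .$$
Take $s$th roots. ∎

**Remark.** The obstruction also occurs for matrices with unit diagonal and perfectly uniform leverage scores. Take a block diagonal matrix with $k-1$ blocks equal to $\mathbf 1\mathbf 1^*$ and one block equal to $(\mathbf 1\mathbf 1^*+I)/2$, all of order $d$. This is a limit of Gaussian kernel matrices of well-separated clusters. Theorem 2 with $\Lambda=d+1$ shows that, as $d\to\infty$, leverage sampling has spectral error at least $(1-o(1))\,kT/(k+2\ell)$ with probability at least $1/2$.

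**Remark.** The loss comes from ignoring where the residual lies. For $T>0$, consider the probabilities
$$p_j=\frac12\Big(\frac{\|U_1^*e_j\|^2}k+\frac{(A-A_k)_{jj}}T\Big),$$
of the kind used in [5]. With $\xi=e_j/\sqrt{p_j}$, the pair $(U_1^*\xi,H^{1/2}\xi)$ satisfies the hypotheses of Theorem 3 with $K=2k$, $R=2k+2m$, and $\kappa=0$. By (4), independent sampling from this distribution achieves (1) with absolute constants once $\ell\gtrsim k\ln(2k)$.

## 5. Discussion and Conclusion

The prediction of [12] holds for one of the two sketches. Once $\ell$ is a sufficiently large multiple of $k\ln k$, Fourier sketches have the same worst-case order of error as Gaussian sketches. Their asymptotic cost in the coefficient of $T/\ell$ is exactly $1/\theta(\alpha)$. Leverage sketches lose a factor of order $k$ in the spectral norm, and no other sampling rule based only on the top $k$ eigenpairs avoids that loss. These are worst-case statements, so they are consistent with the good behavior of leverage sampling on the data sets of [12].

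Two questions remain. First, Theorem 4 makes either coefficient in (1) nearly optimal at the price of a large constant in the other. For moderate $k$, earlier bounds may therefore be numerically smaller. We do not know whether $(1+\epsilon)(\lambda_{k+1}+T/\ell)$ is attainable with $O_\epsilon(k\ln k)$ Fourier columns. Second, our Fourier examples use subgroups and require $k$ to divide $n$. The upper bounds hold for every $n$, but the optimal coefficient may be smaller when $n$ is prime.
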